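# The complexity of building a completely positive factorization by bordering

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bordering methods try to extend a completely positive factorization of a principal block to the whole matrix. We show that, unless P = NP, no polynomial-time method of this kind is complete, even for matrices with triangular factors. It is NP-hard to distinguish positive-definite matrices that have a nonnegative Cholesky factor after a symmetric permutation from matrices that are not completely positive at all. This holds even if such a permutation is supplied for every principal submatrix obtained by deleting one index. It also holds if, instead, the principal block is fixed in advance for each order, or if the border is the first unit vector. For diagonally dominant matrices near the identity, it is NP-hard to distinguish the same class from matrices whose cp-rank exceeds their order.

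**Key words.** Completely positive matrix, bordering, Cholesky factorization, pivot order, NP-hardness.

## 1 Introduction

A real symmetric matrix $Y$ is *completely positive (cp)* if $Y=H^\top H$ for an entrywise nonnegative matrix $H$, which need not be square; see the monograph [1]. Many hard quadratic and combinatorial problems can be written as linear problems over the cone of these matrices [4]. A solution of the original problem is then read off from the rows of $H$, so the factor itself is of interest.

Vectors are written in boldface, $\mathbf o$ and $O$ are the zero vector and matrix, and inequalities between vectors or matrices are entrywise. The cone of cp matrices is $\mathcal C$. The *cp-rank* of $Y\in\mathcal C$ is the least number of rows of a factor $H\ge O$. Let $\mathcal T$ be the class of positive-definite matrices whose Cholesky factor is nonnegative after a suitable symmetric permutation. All inputs are rational. Two cases are *NP-hard to distinguish* if a polynomial-time map sends satisfiable 3-CNF formulas to the first case and unsatisfiable ones to the second.

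Bomze [2], extending work of Salce and Zanardo [11], gave tractable sufficient conditions under which a known factorization of a principal block extends to the full matrix. He also suggested searching for a suitable bordering row, and applying the construction recursively. We ask how far this approach can be improved.

Section 2 recalls the bordering steps, and Sections 3 and 4 develop our construction. The main result, in Section 5, is that $\mathcal T$ is NP-hard to distinguish from the complement of $\mathcal C$, even when triangular factorizations of all maximal proper principal blocks are known. Thus *every* class between $\mathcal T$ and $\mathcal C$ is NP-hard to recognize. We also prove versions with a fixed block and with a fixed border. Section 6 shows that deciding whether the recursion can succeed stays hard near the identity, where complete positivity itself is evident. Section 7 gives a $2^n$ algorithm for $\mathcal T$, whose exponent is optimal up to a constant factor under the Exponential Time Hypothesis, and a faster one for low rank. These are worst-case results, and they do not conflict with the simulations in [2].

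## 2 Bordering steps and earlier work

For a matrix $X$ of order $n$ write

$$Y(t)=\begin{bmatrix}t&\mathbf x^\top\\ \mathbf x&X\end{bmatrix},\qquad Y=Y(1).\tag{1}$$

Let $Y$ be positive-definite, let $X=F^\top F$ with $F\ge O$ square, and put $\mathbf y=F^{-\top}\mathbf x$. Then $\mathbf y^\top\mathbf y=\mathbf x^\top X^{-1}\mathbf x<1$, and both

$$H=\begin{bmatrix}\sqrt{1-\mathbf y^\top\mathbf y}&\mathbf o^\top\\ \mathbf y&F\end{bmatrix}\qquad\text{and}\qquad H=\begin{bmatrix}1&\mathbf x^\top\\ \mathbf o&\sqrt{I-\mathbf y\mathbf y^\top}\,F\end{bmatrix}\tag{2}$$

satisfy $H^\top H=Y$. The first, the *lower step*, is nonnegative if $\mathbf y\ge\mathbf o$ [11]. The second, the *upper step*, is nonnegative if $\mathbf y\mathbf x^\top\le(1+\sqrt{1-\mathbf y^\top\mathbf y})F$ [2, Thm. 3.1]. Bomze also treats rectangular $F$ and gives a second way to factorize the Schur complement $X-\mathbf x\mathbf x^\top$ [2, Thm. 7.1]. His experiments are most successful when $\mathbf y^\top\mathbf y$ is small.

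Start from the $1\times1$ factor of one diagonal entry and add the other indices one at a time, rescaling the corner to one. Lower steps alone produce the Cholesky factor, so they succeed in some order exactly on $\mathcal T$. Let $\mathcal B$ be the class of positive-definite matrices for which some order and some choice of the steps (2) succeed. Each step adds one row, so

$$\mathcal T\subseteq\mathcal B\subseteq\{Y\in\mathcal C:\text{the cp-rank of }Y\text{ equals its order}\}\subseteq\mathcal C.\tag{3}$$

For a prescribed order, nonnegative triangular factorizations were characterized by Markham [9]; see also [1]. We know of no earlier result on the complexity of finding the order. Other pivoting problems are known to be hard, such as minimizing fill-in [14] or entry growth [12].

Dickinson and Gijben [6] proved that membership in $\mathcal C$ is NP-hard. Their proof is a Turing reduction through the ellipsoid method. It neither restricts the factorizations of the positive instances nor supplies factorizations of blocks. Vandaele [13] shows that best rank-two symmetric nonnegative approximation is strongly NP-hard for cp inputs. These results leave room for an efficient bordering method that succeeds on all of $\mathcal T$, which is what we exclude.

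## 3 Two criteria for an admissible order

For a list of vectors $\mathbf a_1,\dots,\mathbf a_r$, the *Gram–Schmidt vector* $\mathbf q_i$ is the component of $\mathbf a_i$ orthogonal to its predecessors. We call the list, and the corresponding order of its Gram matrix, *admissible* if $\mathbf q_i^\top\mathbf a_j\ge0$ for all $i<j$. For independent vectors the Cholesky factor has entries $\mathbf q_i^\top\mathbf a_j/\|\mathbf q_i\|$. So $\mathcal T$ consists of the positive-definite matrices with an admissible order.

We will verify admissibility in two parts. The Gram–Schmidt vectors of an initial segment must have nonnegative inner products with the whole list. The *residuals* of the other vectors, that is, their components orthogonal to this segment, must form an admissible list.

Fix $\varepsilon>0$. A list of length $r\le1/(4\varepsilon)$ with Gram matrix $M$ is *graded* if $M_{ii}\ge1$, $0\le M_{ij}\le\varepsilon$ for $i\ne j$, and

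$$M_{hi}M_{hj}\le\varepsilon M_{ij}\qquad\text{whenever }h<i<j.\tag{4}$$

Sublists of graded lists are graded.

**Lemma 3.1** *A graded list satisfies $\|\mathbf q_i\|^2\ge\frac12$ and $0\le\mathbf q_i^\top\mathbf a_j\le M_{ij}$ for $i<j$. In particular, it is admissible.*

*Proof.* For $j\ge i$ we have

$$\mathbf q_i^\top\mathbf a_j=M_{ij}-\sum_{h<i}\frac{(\mathbf q_h^\top\mathbf a_i)(\mathbf q_h^\top\mathbf a_j)}{\|\mathbf q_h\|^2}.$$

By induction on $i$, each summand lies in $[0,2M_{hi}M_{hj}]$. For $j>i$ the sum is at most $2r\varepsilon M_{ij}\le M_{ij}/2$. For $j=i$ it is at most $2r\varepsilon^2\le\frac12$, and the left side is $\|\mathbf q_i\|^2$. □

**Lemma 3.2** *Let $\mathbf b_1^\top\mathbf b_2\ge0$, and let the vectors $\mathbf f_i$ be orthogonal to each other and to $\mathbf b_1,\mathbf b_2$. Every linearly independent list of vectors $\mathbf b_{\tau(i)}+\mathbf f_i$, with $\tau(i)\in\{1,2\}$, is admissible.*

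*Proof.* The Gram matrix has the form $[C_{\tau(i)\tau(j)}]_{i,j}+\Delta$, where $\Delta\ge O$ is diagonal and $C\ge O$ is positive-semidefinite of order two. Its first row is nonnegative. Say $\tau(1)=1$, so the pivot is $\pi=C_{11}+\Delta_{11}>0$. The Schur complement has the same form, with

$$C'=C-\frac1\pi C\mathbf e_1\mathbf e_1^\top C.$$

As $\pi\ge C_{11}$, this matrix is positive-semidefinite and $C'_{12}=C_{12}(1-C_{11}/\pi)\ge0$. Induction completes the proof. □

## 4 Encoding stable transversals

An *instance* consists of a graph on a set $L$ of $N\ge2$ vertices, a set $W\subseteq L$, and sets $D_1,\dots,D_m\subseteq L$ that all meet $W$, where $1\le m\le N$. A *solution* is a stable set $T\subseteq W$ that meets every $D_i$.

Given an integer $\sigma\ge1$, put $\varepsilon=1/(4N^4\sigma)$. Choose unit vectors $\mathbf w$, $\mathbf p$ and $\mathbf v_\ell$ $(\ell\in L)$ such that, for $k\ne\ell$,

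$$\mathbf v_k^\top\mathbf v_\ell=\begin{cases}\varepsilon^5&\text{if }k\ell\text{ is an edge},\\ \varepsilon^3&\text{otherwise},\end{cases}\qquad
\mathbf w^\top\mathbf v_\ell=\begin{cases}\varepsilon^2&\text{if }\ell\in W,\\ \varepsilon^4&\text{otherwise},\end{cases}\qquad
\begin{aligned}\mathbf p^\top\mathbf v_\ell&=0,\\ \mathbf p^\top\mathbf w&=\varepsilon^4-\varepsilon^2.\end{aligned}\tag{5}$$

These vectors exist and are independent, since the prescribed Gram matrix is strictly diagonally dominant. Let $\mathbf f_1=\mathbf o$. Let $\mathbf f_2,\dots,\mathbf f_m$ have length $\varepsilon^3$ and be orthogonal to each other and to all previous vectors. Put

$$\mathbf z_i=\mathbf p+\sum_{\ell\in D_i}\mathbf v_\ell+\mathbf f_i\qquad(1\le i\le m).\tag{6}$$

Let $Y$ be the Gram matrix of $\mathbf w$, the $\mathbf v_\ell$ and the $\mathbf z_i$, in this order. It has the form (1) with $n=N+m$, and its entries lie in $(0,N+2]$. By (6), $\mathbf p$ and the $\mathbf f_i$ are linear combinations of the $\mathbf v_\ell$ and $\mathbf z_i$, so $Y$ is positive-definite. Note that $\varepsilon^{-6}Y$ is an integer matrix and that $X$ does not depend on $W$.

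For illustration take $L=W=\{1,2\}$, $D_i=\{i\}$ and $\varepsilon=1/64$. With $\delta=\mathbf v_1^\top\mathbf v_2$ we get

$$Y=\begin{bmatrix}1&\varepsilon^2&\varepsilon^2&\varepsilon^4&\varepsilon^4\\ \varepsilon^2&1&\delta&1&\delta\\ \varepsilon^2&\delta&1&\delta&1\\ \varepsilon^4&1&\delta&2&1+\delta\\ \varepsilon^4&\delta&1&1+\delta&2+\varepsilon^6\end{bmatrix}.$$

The results below show that the displayed order is admissible for $\delta=\varepsilon^3$, whereas $Y\notin\mathcal C$ for $\delta=\varepsilon^5$. The latter matrix is a perturbed form of the classical five-cycle obstruction to complete positivity [1].

### 4.1 From stable sets to admissible orders

Let $T\subseteq W$ be stable. The *$T$-list* consists of the $\mathbf v_\ell$ with $\ell\notin T$, then $\mathbf w$, then the $\mathbf v_\ell$ with $\ell\in T$. Within each group we follow a fixed order of $L$. For $k\in W$, the *$(T,k)$-list* is obtained by deleting $\mathbf v_k$ and appending

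$$\mathbf u_k=\mathbf v_k+\mathbf p.$$

**Lemma 4.1** *The $T$-list and the $(T,k)$-list are graded.*

*Proof.* Both lists have length $N+1\le1/(4\varepsilon)$. We have $\|\mathbf u_k\|^2=2$, $\mathbf u_k^\top\mathbf v_\ell=\mathbf v_k^\top\mathbf v_\ell$ and $\mathbf u_k^\top\mathbf w=\varepsilon^4$. So the off-diagonal entries are $M_{ij}=\varepsilon^{d_{ij}}$, where $d_{ij}\in\{2,4\}$ for pairs containing $\mathbf w$ and $d_{ij}\in\{3,5\}$ otherwise. Condition (4) reads $d_{hi}+d_{hj}\ge d_{ij}+1$. There are four cases.

- If none of the three vectors is $\mathbf w$, the left side is at least $6$ and $d_{ij}\le5$.
- If $\mathbf w$ is in position $i$ or $j$, the left side is at least $5$ and $d_{ij}\le4$.
- If $\mathbf w$ is in position $h$ and $\mathbf u_k$ is in position $j$, the left side is $6$ and $d_{ij}\le5$.
- Otherwise $\mathbf w$ is in position $h$, and positions $i,j$ belong to vertices of $T$. The left side is $4$, and $d_{ij}=3$ because $T$ is stable. □

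**Proposition 4.1** *The Cholesky factor $F$ of $X$ is nonnegative. The vector $\mathbf y=F^{-\top}\mathbf x$ has exactly one negative entry, and $\mathbf y^\top\mathbf y\le1/\sigma$.*

*Proof.* Apply Lemma 3.1 to the $\emptyset$-list. Each of its first $N$ Gram–Schmidt vectors $\mathbf q$ satisfies $\|\mathbf q\|^2\ge\frac12$, $0\le\mathbf q^\top\mathbf w\le\varepsilon^2$, and $\mathbf q^\top\mathbf v_\ell\ge0$ for all $\ell$. It is orthogonal to $\mathbf p$ and $\mathbf f_i$, so $\mathbf q^\top\mathbf z_i\ge0$. The remaining Gram–Schmidt vectors for $X$ are $\mathbf p,\mathbf f_2,\dots,\mathbf f_m$. Hence $F\ge O$.

The entries of $\mathbf y$ are the inner products of $\mathbf w$ with the normalized Gram–Schmidt vectors. Only $\mathbf p^\top\mathbf w$ is negative, and $\mathbf y^\top\mathbf y\le(2N+1)\varepsilon^4\le1/\sigma$. □

Next we record a sign property of $\mathbf p$. Write $\mathbf w=\mathbf w_0+\sum_\ell\beta_\ell\mathbf v_\ell$ with $\mathbf w_0$ orthogonal to all $\mathbf v_\ell$. The equations

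$$\beta_\ell=\mathbf w^\top\mathbf v_\ell-\sum_{k\ne\ell}\beta_k\mathbf v_k^\top\mathbf v_\ell$$

first give $\max_\ell|\beta_\ell|\le2\varepsilon^2$, and then $\beta_\ell\ge\varepsilon^4-2N\varepsilon^5>0$. Let $U$ be the span of $\mathbf w$ and the $\mathbf v_\ell$. The projection of $\mathbf p$ onto $U$ is $-\lambda\mathbf w_0$, where $\lambda>0$ because $\mathbf p^\top\mathbf w<0$. With $\mu_\ell=\lambda\beta_\ell>0$ we obtain

$$\mathbf p=\mathbf p'-\lambda\mathbf w+\sum_\ell\mu_\ell\mathbf v_\ell,\qquad\mathbf p'\perp U.\tag{7}$$

Substituting $\mathbf v_k=\mathbf u_k-\mathbf p$ gives

$$(1+\mu_k)\mathbf p=\mathbf p'-\lambda\mathbf w+\mu_k\mathbf u_k+\sum_{\ell\ne k}\mu_\ell\mathbf v_\ell.\tag{8}$$

**Proposition 4.2** *Let $T\subseteq W$ be stable.*

*(a) The $T$-list, followed by those $\mathbf z_i$ for which $D_i$ meets $T$, is admissible. In particular, $Y\in\mathcal T$ if the instance has a solution.*

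*(b) If $k\in W$ and $T\cup\{k\}$ meets every $D_i$, then the $T$-list without $\mathbf v_k$, followed by all $\mathbf z_i$, is admissible.*

*Proof.* Let $\Lambda$ be the segment preceding the $\mathbf z_i$, and let $\mathbf q\in U$ be one of its Gram–Schmidt vectors. By Lemmas 3.1 and 4.1, $\mathbf q$ has nonnegative inner products with all members of $\Lambda$, and in case (b) also with $\mathbf u_k$. In case (b) this gives $\mathbf q^\top\mathbf z_i\ge0$ whenever $k\in D_i$.

For every other $\mathbf z_i$ in the list, all $\mathbf v_\ell$ with $\ell\in D_i$ belong to $\Lambda$, and there is some $j\in T\cap D_i$. By (6) it suffices to show that $\mathbf q^\top\mathbf p\ge0$ or $\mathbf q^\top\mathbf u_j\ge0$.

- If $\mathbf q$ belongs to a position before $\mathbf w$, it is a combination of the $\mathbf v_\ell$, so $\mathbf q^\top\mathbf p=0$.
- If $\mathbf q$ belongs to $\mathbf w$, take the part of $\Lambda$ ending with $\mathbf w$ and append $\mathbf u_j$. This is a sublist of the $(T,j)$-list, so $\mathbf q^\top\mathbf u_j\ge0$.
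- If $\mathbf q$ belongs to a later position, then $\mathbf q^\top\mathbf w=\mathbf q^\top\mathbf p'=0$. Hence $\mathbf q^\top\mathbf p\ge0$, by (7) in case (a) and by (8) in case (b).

It remains to treat the residuals modulo $\Lambda$, which we denote by bars. In case (a), $\bar{\mathbf z}_i=\mathbf p'+\mathbf f_i$. In case (b), $\bar{\mathbf z}_i$ is $\bar{\mathbf u}_k+\mathbf f_i$ or $\bar{\mathbf p}+\mathbf f_i$. Since $\bar{\mathbf u}_k^\top\mathbf p'=\mathbf u_k^\top\mathbf p'=\|\mathbf p'\|^2$, equation (8) yields

$$(1+\mu_k)\,\bar{\mathbf u}_k^\top\bar{\mathbf p}=\|\mathbf p'\|^2+\mu_k\|\bar{\mathbf u}_k\|^2\ge0.$$

So Lemma 3.2 applies in both cases. □

### 4.2 From arbitrary factorizations to stable sets

The converse allows any number of rows in the factor.

**Proposition 4.3** *Suppose that the instance has no solution.*

*(a) Let $\mathbf w,\mathbf p,\mathbf v_\ell\in\mathbb R^r$ be vectors of arbitrary lengths satisfying (5), and let $\mathbf f_i\in\mathbb R^r$ satisfy $\|\mathbf f_i\|\le\varepsilon^3$. If $\mathbf w$, all $\mathbf v_\ell$ and all vectors (6) are nonnegative, then $\|\mathbf w\|^2>\sigma$.*

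*(b) $Y(t)\notin\mathcal C$ for all $t\le\sigma$.*

*Proof.* (a) For each coordinate $j$ put

$$a_j=\sum_{\ell\notin W}(\mathbf v_\ell)_j,\qquad b_j=\max_i|(\mathbf f_i)_j|,\qquad c_j=\Big(\sum_{\text{edges }k\ell}(\mathbf v_k)_j(\mathbf v_\ell)_j\Big)^{1/2}.$$

The set $\{\ell\in W:(\mathbf v_\ell)_j>c_j\}$ is stable by the definition of $c_j$. It therefore misses some $D_i$. For this $i$, the inequality $(\mathbf z_i)_j\ge0$ gives

$$-p_j\le a_j+b_j+Nc_j.$$

Multiply by $w_j\ge0$ and sum over $j$. We have $\mathbf w^\top\mathbf a\le N\varepsilon^4$, $\|\mathbf b\|^2\le N\varepsilon^6$ and $\|\mathbf c\|^2\le N^2\varepsilon^5/2$. Hence

$$\varepsilon^2-\varepsilon^4\le N\varepsilon^4+\|\mathbf w\|\big(\|\mathbf b\|+N\|\mathbf c\|\big)\le N\varepsilon^4+N^2\varepsilon^{5/2}\|\mathbf w\|.$$

As $(N+1)\varepsilon^4<\varepsilon^2/2$, we obtain $\|\mathbf w\|^2>1/(4N^4\varepsilon)=\sigma$.

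(b) Suppose $Y(t)=H^\top H$ with $H\ge O$. Call the columns of $H$ again $\mathbf w,\mathbf v_\ell,\mathbf z_i$, and define $\mathbf p$ and the $\mathbf f_i$ by (6) and $\mathbf f_1=\mathbf o$. These definitions do not involve $\mathbf w$. So all inner products are as in the construction, except that $\|\mathbf w\|^2=t$. By (a), $t>\sigma$. □

## 5 Hardness of a single bordering step

From now on, fix any function $\sigma(n)$ with positive integer values that is computable in time polynomial in $n$. Examples are $\sigma(n)=1$ and $\sigma(n)=2^{n^c}$ for a positive integer $c$.

**Theorem 5.1** *For positive-definite matrices $Y$ as in (1) with positive entries, it is NP-hard to distinguish*

$$Y\in\mathcal T\qquad\text{from}\qquad Y(t)\notin\mathcal C\ \text{ for all }t\le\sigma(n).\tag{9}$$

*This holds even under both of the following conditions.*

*(a) The input includes an admissible order for each of the $n+1$ principal submatrices of order $n$.*

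*(b) The Cholesky factor $F$ of $X$ is nonnegative, $\mathbf y=F^{-\top}\mathbf x$ has exactly one negative entry, and $\mathbf y^\top\mathbf y\le1/\sigma(n)$.*

*Proof.* We adapt the selector idea that Papadimitriou and Wolfe [10] used for minimal unsatisfiability. Let $\Phi$ be a 3-CNF formula with clauses $C_1,\dots,C_m$, where $m\ge2$. Let $L=W$ consist of the literals occurring in $\Phi$ and of new vertices $s_1,\dots,s_m$. Join complementary literals, and join each $s_i$ to all other vertices. Put

$$D_i=C_i\cup\{s_j:j\ne i\}.$$

A stable set is either a consistent set of literals or a singleton $\{s_i\}$. The latter meets every $D_j$ except $D_i$. So the instance has a solution if and only if $\Phi$ is satisfiable.

Construct $Y$ as in Section 4 with $\sigma=\sigma(n)$. Here $n\le5m$. Propositions 4.2(a) and 4.3(b) give (9), and Proposition 4.1 gives (b).

For (a), deleting $\mathbf w$ leaves $X$, whose given order is admissible. To delete $\mathbf z_i$, use Proposition 4.2(a) with $T=\{s_i\}$. To delete $\mathbf v_k$, choose $i$ with $k\in D_i$ and use Proposition 4.2(b) with $T=\{s_i\}$. None of these orders requires a satisfying assignment. □

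The number of negative entries in (b) cannot be lowered, because the lower step succeeds when there is none.

**Corollary 5.1**

*(a) Membership in any class $\mathcal K$ with $\mathcal T\subseteq\mathcal K\subseteq\mathcal C$ is strongly NP-hard. Membership in $\mathcal T$ is strongly NP-complete.*

*(b) For each fixed positive integer $c$, it is NP-hard to approximate the least $t$ with $Y(t)\in\mathcal C$ within a factor $2^{n^c}$, even if $X$ has a nonnegative Cholesky factor.*

*Proof.* For $\sigma=1$, the integer matrix $\varepsilon^{-6}Y$ has polynomially bounded entries. An order can be checked for admissibility by rational Gaussian elimination. This proves (a). For (b), take $\sigma(n)=2^{n^c}$ in (9). □

By (3), part (a) applies to $\mathcal B$. It continues to apply when the recursion is enriched by [2, Thm. 7.1], or by any other valid steps.

One might hope to do better by spending a long time on $X$ before the border is known, for instance to find better factors $F$. The next result addresses this. It uses a universal instance, as in hardness proofs for decoding with preprocessing [3].

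**Theorem 5.2** *There are positive-definite matrices $X_3,X_4,\dots$ of increasing orders, with nonnegative Cholesky factors and with $X_\kappa$ computable in time polynomial in $\kappa$, such that the cases (9) remain NP-hard to distinguish when $X$ is restricted to this sequence.*

*Proof.* Let $C_1,\dots,C_m$ be all $m=8\binom\kappa3$ clauses with three distinct variables out of $\kappa$. Let $L$ consist of the $2\kappa$ literals, with complementary literals joined, and of isolated vertices $s_1,\dots,s_m$. Put $D_i=C_i\cup\{s_i\}$. With $\sigma=\sigma(n)$, these data determine $X=X_\kappa$.

Given a formula $\Phi$ made of such clauses, let $W$ consist of all literals and of those $s_i$ for which $C_i$ does not occur in $\Phi$. The instance has a solution if and only if $\Phi$ is satisfiable, and only $\mathbf x$ depends on $\Phi$. Now apply Propositions 4.1–4.3. □

Thus, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no polynomial number of precomputed bits about $X$ allows complete positivity to be decided for all its borders in polynomial time.

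We can also fix the border. The following result concerns the upper-triangular strategy of [2], which aims at factorizing the Schur complement.

**Theorem 5.3** *Let $Y$ as in (1) be positive-definite, with $\mathbf x=\mathbf e_1$ and with a block $X$ whose Cholesky factor is nonnegative. It is NP-hard to distinguish the case that both $Y$ and $X-\mathbf x\mathbf x^\top$ belong to $\mathcal T$ from the case $Y\notin\mathcal C$.*

*Proof.* Take the vectors from the proof of Theorem 5.1 and a unit vector $\mathbf g$ orthogonal to them. Put $\tilde{\mathbf w}=\varepsilon\mathbf w+\mathbf g$. Let $\widehat X$ be the Gram matrix of $\tilde{\mathbf w}$, the $\mathbf v_\ell$ and the $\mathbf z_i$. Putting $\mathbf g$ in front gives a positive-definite Gram matrix $\widehat Y$ with corner $1$ and border $\mathbf e_1$.

We check that the given order of $\widehat X$ is admissible. The segment consisting of $\tilde{\mathbf w}$ and the $\mathbf v_\ell$ is graded, since its off-diagonal inner products are $\varepsilon^3$ or $\varepsilon^5$. Also $\tilde{\mathbf w}^\top\mathbf z_i>0$. The derivation of (7) applies to $\tilde{\mathbf w}$, because its coefficients $\varepsilon\beta_\ell$ are positive and $\mathbf p^\top\tilde{\mathbf w}<0$. So the later Gram–Schmidt vectors $\mathbf q$ of the segment satisfy $\mathbf q^\top\mathbf p\ge0$, and hence $\mathbf q^\top\mathbf z_i\ge0$. Lemma 3.2 covers the residuals of the $\mathbf z_i$.

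The Schur complement $S=\widehat X-\mathbf e_1\mathbf e_1^\top$ is the Gram matrix of $\varepsilon\mathbf w$, the $\mathbf v_\ell$ and the $\mathbf z_i$. If $\Phi$ is satisfiable, then $S\in\mathcal T$, and putting $\mathbf g$ first shows $\widehat Y\in\mathcal T$.

Conversely, let $\widehat Y=H^\top H$ with $H\ge O$. The rows of $H$ with a nonzero first entry are supported on the first two columns. They contribute a positive-semidefinite block $K$ with $K_{11}=K_{12}=1$, so $K_{22}\ge1$. Therefore $S$ is $(K_{22}-1)\mathbf e_1\mathbf e_1^\top$ plus the contribution of the other rows, and $S\in\mathcal C$. By Proposition 4.3(b), $\Phi$ is satisfiable. □

## 6 Matrices near the identity

Nonnegative symmetric diagonally dominant matrices have an explicit cp factorization [8]. Even for them it is hard to decide whether the recursion (2) can succeed.

**Theorem 6.1** *Consider symmetric matrices $Z$ of order $\nu$ such that all entries of $Z-I$ are nonnegative and smaller than $1/(\nu\sigma(\nu))$. It is NP-hard to distinguish $Z\in\mathcal T$ from the case that the cp-rank of $Z$ exceeds $\nu$. In particular, membership in $\mathcal B$ is NP-hard for these matrices.*

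*Proof.* Take two mutually orthogonal copies of the vectors from the proof of Theorem 5.1, constructed with $\sigma=\sigma(\nu)$ for $\nu=2n+3\le6N$. Let $J$ index the $2m$ vectors $\mathbf z_i$ of both copies. Choose orthonormal vectors $\mathbf g_0$ and $\mathbf g_i$ $(i\in J)$ orthogonal to both copies, and put

$$\mathbf c_i=\mathbf g_i+\varepsilon^2\mathbf z_i\quad(i\in J),\qquad\mathbf c_0=\mathbf g_0+\varepsilon^2\sum_{i\in J}\mathbf g_i.$$

Let $Z$ be the Gram matrix of the vectors $\mathbf w,\mathbf v_\ell,\mathbf c_i$ of both copies and of $\mathbf c_0$. It has order $\nu$, and the entries of $Z-I$ lie in $[0,\varepsilon]$, where $\varepsilon<1/(\nu\sigma)$.

Suppose that $T$ is a solution. Start with the $T$-lists of both copies, continue with the $\mathbf c_i$ $(i\in J)$, and end with $\mathbf c_0$. By Proposition 4.2(a), the Gram–Schmidt vectors of the two $T$-lists have nonnegative inner products with the whole list.

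The residuals are $\mathbf g_i+\varepsilon^2(\mathbf p'+\mathbf f_i)$ and $\mathbf c_0$, all of length at least one. Their inner products $M_{ij}$ equal $\varepsilon^4\|\mathbf p'\|^2$ within a copy, zero across copies, and $\varepsilon^2$ with $\mathbf c_0$. For positions $h<i<j$ with $M_{hi}\ne0$, the first two lie in one copy, so $M_{hj}=M_{ij}$. Thus this list of length $2m+1\le1/(4\varepsilon)$ is graded, and $Z\in\mathcal T$.

Conversely, suppose that $Z=H^\top H$ with a square $H\ge O$. Each column of $H$ has an entry of size at least $\nu^{-1/2}$. Two such entries cannot share a row, since $\varepsilon<1/\nu$. After permuting rows we therefore have

$$H_{ii}\ge\nu^{-1/2},\qquad\text{and hence}\qquad H_{ij}\le\sqrt\nu\,Z_{ij}\quad(i\ne j).\tag{10}$$

Let $i\in J$ satisfy $H_{i0}=0$. By (10), column $0$ of $H$ is supported on $J\cup\{0\}$, so

$$\varepsilon^2=Z_{i0}=H_{0i}H_{00}+\sum_{j\in J\setminus\{i\}}H_{ji}H_{j0}.$$

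In this sum $Z_{ji}\le2N\varepsilon^4$, so by (10) the sum is at most $2N\nu^2\varepsilon^6<\varepsilon^2$. Thus $H_{0i}>0$. This cannot happen in both copies, because their columns are orthogonal. So in one copy we have $H_{i0}>0$ for all its indices $i\in J$.

Let $P$ index $\mathbf w$ and the $\mathbf v_\ell$ in that copy. The columns in $P$ are orthogonal to column $0$, so they vanish in the rows $i\in J$ of that copy. By (10) they also vanish in row $0$ and in the rows of the other copy. Hence, for the indices $i\in J$ of the chosen copy,

$$H_{PP}^\top H_{PP}=Z_{PP},\qquad H_{PP}^\top H_{Pi}=Z_{Pi}.$$

The first equation gives an isometry $\phi$ from $U$ onto $\mathbb R^{N+1}$ that maps $\mathbf w$ and the $\mathbf v_\ell$ to the columns of $H_{PP}$. Let $\Pi$ be the orthogonal projection onto $U$. As $H_{PP}$ is nonsingular, the second equation gives

$$\phi(\Pi\mathbf p)+\sum_{\ell\in D_i}\phi(\mathbf v_\ell)=\phi(\Pi\mathbf z_i)=\varepsilon^{-2}H_{Pi}\ge\mathbf o.$$

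The vectors $\phi(\mathbf w),\phi(\Pi\mathbf p),\phi(\mathbf v_\ell)$ satisfy (5), and $\|\phi(\mathbf w)\|^2=1\le\sigma$. By Proposition 4.3(a), with all $\mathbf f_i=\mathbf o$, the instance has a solution. The last assertion follows from (3). □

## 7 The cost of finding the order

The reductions for Theorems 5.1 and 6.1 produce matrices whose order is linear in the number $m$ of clauses. The Exponential Time Hypothesis (ETH) implies that 3-SAT cannot be solved in time $2^{o(m)}$ [7]. In the next statement, running times omit factors polynomial in the input length.

**Proposition 7.1**

*(a) Under ETH, no class between $\mathcal T$ and $\mathcal C$ can be recognized in time $2^{o(n)}$ on matrices of order $n$.*

*(b) For a positive-semidefinite matrix of order $n$ and rank $r$, one can find an admissible order, or show that none exists, in time $\min\{2^n,2^{r(r+1)/2}\}$.*

*Proof.* Part (a) follows from $n\le5m$ in the proof of Theorem 5.1.

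For (b), a Gram–Schmidt vector depends only on its own index and on the set of its predecessors. Admissible orders are therefore the paths from the empty set to the full set in a directed graph on the $2^n$ index sets. Each arc can be tested in polynomial time.

For the rank bound, discard zero rows and reject if the matrix $Y$ has a negative entry. Call an index $h$ a *candidate* if the Schur complement of $Y_{hh}$ is nonnegative. Then $Y$ has an admissible order if and only if the Schur complement of some candidate has one.

To count candidates, scale $Y$ to be the Gram matrix of unit vectors $\mathbf a_i\in\mathbb R^r$. For a candidate $h$ we have $Y_{ij}\ge Y_{ih}Y_{jh}$, and so

$$(\mathbf a_i-\mathbf a_h)^\top(\mathbf a_j-\mathbf a_h)\ge(1-Y_{ih})(1-Y_{jh})\ge0.$$

Thus the distinct candidate vectors determine no obtuse angle. By the theorem of Danzer and Grünbaum [5], such a subset of $\mathbb R^r$ has at most $2^r$ points. Equal vectors need to be tried only once, and each step lowers the rank by one. The search tree therefore has at most $2^{r+(r-1)+\dots+1}$ leaves. □

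Under ETH, finding the order thus takes time $2^{\Theta(n)}$ in general. It takes polynomial time when $r=O(\sqrt{\log n})$, which is of interest because low cp-rank is expected in applications [2, Sect. 7]. We leave open whether the exponent $r^2$ is necessary. We also leave open the complexity of choosing the order when only upper steps are allowed, a case that Corollary 5.1 does not cover.
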